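\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bB}{\mathbb{B}}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dive}{div}
\allowdisplaybreaks

\begin{document}
\title{Fixed-Penalty Splitting for Stochastic Convex Programs:\\ An Exactness Threshold and Sample Complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider minimizing $\bE[\tilde f(x,\xi)]+\bE[\tilde g(y,\xi)]$ subject to $Ax+By=b$ when a sampled scenario can be accessed only by solving its ADMM subproblems exactly, with a fixed penalty, at most $k$ times per block. Let $d$ be the larger block dimension. For scenarios that are smooth and strongly convex, with bounded gradients at the origin and known constants, we prove the following. (i) A scheme that converges to the KKT point of every instance exists if and only if $k>d/2$. Necessity holds even with unlimited samples, memory and computation. For strongly monotone Lipschitz maps in place of gradients, the condition becomes $k\ge d$. (ii) For every fixed $k>d/2$, the minimax number of scenarios for mean-squared error $\epsilon$ is $\epsilon^{-\max\{1,d/2\}}$, up to logarithmic factors. When $d\geq3$, the canonical complexity $\mathcal O(1/\epsilon)$ requires, and is attained with, $k$ of order $\log(1/\epsilon)$. (iii) When $d\geq 3$, a scheme that solves sample-average subproblems with bounded penalties, using each batch once per block, can be canonical only if a batch may contain a constant fraction of all its samples. The scheme behind (i) also converges almost surely to a primal solution of nonsmooth convex programs, given bounds on the growth of subgradients and on the norm of a solution.
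\end{abstract}

\section{Introduction}
The alternating direction method of multipliers (ADMM) minimizes $f(x)+g(y)$ subject to $Ax+By=b$ by minimizing each function in turn, together with a quadratic penalty. It converges to an exact solution for any fixed value of the penalty parameter~\cite{boyd,dengyin}. We ask whether this property can be retained for the stochastic program
\begin{align}\tag{SOpt}\label{SOpt}
\min_{x\in\bR^n,\,y\in\bR^m}\ \bE[\tilde f(x,\xi)]+\bE[\tilde g(y,\xi)]\quad\mbox{subject to}\quad Ax+By=b,
\end{align}
where $\tilde f(\cdot,\xi)$ and $\tilde g(\cdot,\xi)$ are convex and the scenario $\xi$ has an unknown distribution. Throughout, $d\triangleq\max\{n,m\}$.

{\bf Motivation.} The ADMM subproblems of \eqref{SOpt} contain expectations and cannot be solved exactly. The direct substitute is the subproblem of a sampled scenario. This may also be the only access available, as when the scenario is held by an external solver or by a client with private data. Averaging the solutions of such subproblems leads to the wrong point, because minimization does not commute with expectation. It is less clear whether a more elaborate scheme could remove this bias. Each solution does reveal an exact subgradient of the scenario, although at a point that depends on the scenario.

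{\bf Prior work.} Convergent methods avoid the difficulty in several ways. Online ADMM~\cite{wangbanerjee} and stochastic proximal point methods~\cite{bianchi,asiduchi,pischke} let the quadratic weight grow with the number of samples. Stochastic ADMM~\cite{ouyang} uses sampled gradients. Xie and Shanbhag~\cite{xs} keep the penalty fixed and solve each subproblem by stochastic approximation. With a geometrically growing number of sampled gradients per subproblem, their scheme SI-ADMM reaches mean-squared error $\epsilon$ with the canonical $\mathcal O(1/\epsilon)$ samples. Progressive hedging~\cite{rw} and Point-SAGA~\cite{defazio} also keep the penalty fixed, but return to each of finitely many scenarios indefinitely. With a fixed penalty and fresh scenarios, the guarantee for stochastic Douglas--Rachford splitting concerns a neighborhood of the solution~\cite{salim}, and averaged proximal updates are known to have biased fixed points~\cite{fedsplit}.

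These statements concern particular algorithms. The impossibility theorems of Ryu~\cite{ryu} and of Malitsky and Tam~\cite{mt} concern the memory of splitting methods for finite sums. The proximal lower bounds of Woodworth and Srebro~\cite{ws} also treat finite sums, with a freely chosen penalty. We are not aware of earlier work that decides when \eqref{SOpt} can be solved from fixed-penalty scenario subproblems.

{\bf Contributions.} We allow any algorithm that solves at most $k$ subproblems per scenario and block. Unless stated otherwise, the scenarios are smooth and strongly convex, as specified in Assumption~\ref{ass:sc}.

\noindent{\bf (i) Exactness threshold:} A convergent scheme exists if and only if $k>d/2$. For $k\le d/2$, we construct two instances with different KKT points that no scheme can distinguish. For $k=\lfloor d/2\rfloor+1$, we construct a scheme that converges almost surely. Its primal iterates also converge for nonsmooth convex scenarios under Assumption~\ref{ass:cvx}. The factor $1/2$ comes from the symmetry of Hessians: for monotone maps the condition is $k\geq d$.

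\noindent{\bf (ii) Minimax rate:} For every fixed $k>d/2$, the best mean-squared error from $N$ scenarios is $N^{-\min\{1,2/d\}}$, up to logarithmic factors. When $d\ge3$, the number of subproblems per scenario needed for the rate $1/N$ is of order $\log N$.

\noindent{\bf (iii) Necessity of growth:} The lower bound on the rate persists under adaptively chosen penalties of size at most $\bar\rho$ and batches of at most $T$ scenarios. If $d\ge3$ and each batch is used once per block, the rate $1/N$ requires $\bar\rho^2\ge c\,(N/T)^{1-2/d}$. With a bounded penalty, $T$ must therefore be proportional to $N$, as it is under geometric growth.

Table~\ref{tab} summarizes these results. They concern exact subproblem solutions in a fixed dimension, and the constants depend on that dimension. SI-ADMM uses sampled gradients, so it is not subject to our lower bounds.

\begin{table}[htbp]
\centering
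\begin{tabular}{|l|c|c|c|}
\hline
{\bf Access to a scenario} & {\bf Penalty} & {\bf Scenarios for error $\epsilon$} & {\bf Source}\\ \hline
sampled gradient & fixed & $\mathcal O(1/\epsilon)$ & \cite{xs}\\ \hline
$k\le d/2$ subproblems & fixed & impossible for small $\epsilon$ & Th.~\ref{thm:imp}\\ \hline
fixed $k>d/2$ subproblems & fixed & $\tilde\Theta(\epsilon^{-\max\{1,d/2\}})$ & Th.~\ref{thm:rate}, \ref{thm:low}\\ \hline
one subproblem & $d+1$ values & $\tilde\Theta(\epsilon^{-\max\{1,d/2\}})$ & Prop.~\ref{prop:var}, Th.~\ref{thm:low}\\ \hline
$k\ge C\log(1/\epsilon)$ subproblems & fixed & $\Theta(1/\epsilon)$ & Prop.~\ref{prop:var}, Th.~\ref{thm:low}\\ \hline
\end{tabular}
\caption{Sample complexity under Assumption~\ref{ass:sc}. The symbol $\tilde\Theta$ hides logarithmic factors.}
\label{tab}
\end{table}

Section~\ref{sec:scheme} defines the model and the scheme, and Section~\ref{sec:conv} establishes convergence and rates. Section~\ref{sec:low} proves the lower bounds. Section~\ref{sec:end} concludes, and two longer proofs appear in the Appendix.

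{\bf Notation:} We write $f(x)\triangleq\bE[\tilde f(x,\xi)]$, $g(y)\triangleq\bE[\tilde g(y,\xi)]$, $z\triangleq(x;y)$, $F(z)\triangleq f(x)+g(y)$ and $W\triangleq[A\ B]$. The space of symmetric $n\times n$ matrices is $\mathcal S^n$. The adjugate of $H$ is $\adj H$, and $\nabla\Phi$ is the Jacobian of a map $\Phi$. The letters $C$ and $c$ denote positive constants that may change between lines. Unless indicated, they depend only on the fixed data $A,B,b,\hat P,\hat Q,\mu,L,D,R$ introduced below.

\section{A fixed-penalty scheme}\label{sec:scheme}
We define the class of schemes in Section~\ref{sub:model} and collect three tools in Section~\ref{sub:tools}. Section~\ref{sub:alg} combines them into a gradient estimator and an algorithm.

\subsection{Scenario subproblems and $k$-call schemes}\label{sub:model}
We assume that $W$ has full row rank. The functions $\tilde f$ and $\tilde g$ are measurable in $\xi$ and integrable at the origin. We use two classes of instances, whose constants are known to the algorithm.

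\begin{assumption}\label{ass:cvx}
For every $\xi$, the functions $\tilde f(\cdot,\xi)$ and $\tilde g(\cdot,\xi)$ are finite and convex, and their subgradients at any point $v$ have norm at most $D+L\|v\|$. Problem \eqref{SOpt} has a solution of norm at most $R$.
\end{assumption}

\begin{assumption}\label{ass:sc}
For every $\xi$, the functions $\tilde f(\cdot,\xi)$ and $\tilde g(\cdot,\xi)$ are $\mu$-strongly convex with $L$-Lipschitz gradients, and their gradients at the origin have norm at most $D$. Here $0<\mu<L$ and $D>0$.
\end{assumption}

Under Assumption~\ref{ass:sc}, the conditions $\nabla F(z^*)=W^T\lambda^*$ and $Wz^*=b$ define a unique KKT point $u^*=(z^*;\lambda^*)$. Assumption~\ref{ass:cvx} then holds with $R=\|\bar z\|+(2D+L\|\bar z\|)/\mu$, for any fixed feasible $\bar z$. The state-dependent noise condition of~\cite{xs} holds as well.

Fix positive definite matrices $\hat P\in\mathcal S^n$ and $\hat Q\in\mathcal S^m$. An {\em $x$-call} to scenario $\xi$ with input $w\in\bR^n$ returns the minimizer $J(w)$ and the optimal value of
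\begin{align}\tag{Sub}\label{sub}
\min_x\ \tilde f(x,\xi)+\tfrac12x^T\hat Px-w^Tx .
\end{align}
A {\em $y$-call} is defined in the same way from $\tilde g$ and $\hat Q$. The $x$-update of generalized ADMM~\cite{dengyin}, with $f$ replaced by $\tilde f(\cdot,\xi)$, has this form with $\hat P=P+\rho A^TA$. Here $\rho$ is the penalty parameter and $P$ is the proximal matrix.

A {\em $k$-call scheme} is a measurable, possibly randomized procedure that accesses i.i.d.\ scenarios $\xi_1,\xi_2,\dots$ only through calls. It makes at most $k$ calls of each kind to any one scenario. It may choose inputs adaptively, interleave scenarios and store all answers. We define
\[
\mathcal R_N(k)\triangleq\inf\,\sup\ \bE[\|\hat u-u^*\|^2].
\]
The infimum is over $k$-call schemes that output $\hat u$ after using at most $N$ scenarios. The supremum is over instances satisfying Assumption~\ref{ass:sc}.

\subsection{Three tools}\label{sub:tools}
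For a smooth scenario, $J^{-1}(x)=\nabla\tilde f(x,\xi)+\hat Px$. We must therefore estimate the mean of the inverse of a random map from a few evaluations of that map. The first tool writes a local average of the inverse as an integral. It is a form of the classical integral formula for the topological degree. With $V_n$ the volume of the unit ball, define
\[
K_h(v)\triangleq\frac{v}{nV_n\max\{\|v\|,h\}^n},\qquad \eta_h(v)\triangleq\frac{{\bf 1}\{\|v\|<h\}}{V_nh^n}.
\]
Then $\dive K_h=\eta_h$ almost everywhere, $\|K_h\|\le Ch^{1-n}$, and $K_h$ is $Ch^{-n}$-Lipschitz.

\begin{lemma}\label{lem:inv}
Let $\Phi$ be a smooth diffeomorphism of $\bR^n$ with $\det\nabla\Phi>0$. Let $\Psi:\bR^n\to\bR^n$ be smooth and compactly supported, with $\Psi(w)=w$ whenever $\|\Phi(w)-x\|\le h$. Then
\[
-\int\nabla\Psi(w)\,\adj(\nabla\Phi(w))\,K_h(\Phi(w)-x)\,dw=\int\eta_h(v-x)\,\Phi^{-1}(v)\,dv .
\]
\end{lemma}
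\begin{proof}
The columns of $\adj\nabla\Phi$ are divergence free by Piola's identity~\cite[Sec.~8.1]{evans}. Hence the locally Lipschitz field $\adj(\nabla\Phi)K_h(\Phi-x)$ has divergence $\eta_h(\Phi-x)\det\nabla\Phi$. Integrate it by parts against each component of $\Psi$ and substitute $v=\Phi(w)$.
\end{proof}

A row of $\adj H$ depends on $n-1$ columns of $H$. For symmetric $H$, an unbiased estimate needs only about half as many matrix--vector products.

\begin{lemma}\label{lem:adj}
Let $r\triangleq\lfloor n/2\rfloor$. There exist an integer $\ell$, matrices $M_j$, vectors $\theta_{ji}$ and unit vectors $v_{ji}$ such that
\[
\adj H=\sum_{j=1}^{\ell}M_j\Big(\sum_{i=1}^r\theta_{ji}^THv_{ji}\Big)^{n-1}\qquad\mbox{for all }H\in\mathcal S^n .
\]
For $n=1$, both sides are read as $1$.
\end{lemma}
\begin{proof}
Let $q=n-1\ge1$, so that $r\le q\le2r$. The set $\mathcal U$ of matrices in $\mathcal S^q$ with $r$ positive and $q-r$ negative eigenvalues is open and nonempty. Each $\Theta\in\mathcal U$ equals $\sum_{i\le r}(a_ia_i^T-b_ib_i^T)$, with $a_i\ne0$ orthogonal to $b_i$. Hence, for $X\in\mathcal S^q$,
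\[
\tr(\Theta X)=\sum_{i=1}^r(a_i+b_i)^TX(a_i-b_i).
\]
The polynomials $X\mapsto(\tr\Theta X)^q$, $\Theta\in\mathcal U$, span all homogeneous polynomials of degree $q$ on $\mathcal S^q$. Indeed, a linear functional that annihilates them gives a polynomial in $\Theta$ that vanishes on $\mathcal U$, and hence everywhere. The functional then annihilates the $q$th power of every linear form, so it is zero by polarization. In particular, $\det X$ is a finite linear combination of these polynomials.

If $e$ is a unit vector and the columns of $O$ are an orthonormal basis of $e^\perp$, then $e^T(\adj H)e=\det(O^THO)$. Since $\adj H$ is symmetric, each of its entries is a fixed linear combination of such quantities. Substituting $X=O^THO$ and normalizing the vectors completes the proof.
\end{proof}

Calls provide difference quotients of $J$ rather than derivatives. For a Lipschitz map these need not be accurate at any prescribed scale. The next lemma shows that they agree with a mollified derivative at most scales. It is a standard square-function estimate (cf.~\cite{dorronsoro}). Fix a smooth probability density $\vartheta$ supported in the unit ball, and let $\vartheta_\tau\triangleq\tau^{-n}\vartheta(\cdot/\tau)$.

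\begin{lemma}\label{lem:scale}
If $\Phi:\bR^n\to\bR^n$ is Lipschitz with compact support and $\|v\|=1$, then
\[
\int_0^\infty\!\!\int\Big\|\frac{\Phi(w+\tau v)-\Phi(w)}{\tau}-\nabla(\Phi*\vartheta_\tau)(w)v\Big\|^2dw\,\frac{d\tau}{\tau}\le C\int\|\nabla\Phi(w)\|_F^2\,dw .
\]
\end{lemma}
\begin{proof}
The expression inside the norm is obtained from $\Phi$ by the Fourier multiplier
\[
m_\tau(\omega)=\tau^{-1}\big(e^{i\tau\omega^Tv}-1\big)-i(\omega^Tv)\hat\vartheta(\tau\omega).
\]
Taylor expansion gives $|m_\tau(\omega)|\le C\tau\|\omega\|^2$, and the decay of $\hat\vartheta$ gives $|m_\tau(\omega)|\le C/\tau$. Splitting at $\tau=1/\|\omega\|$ yields $\int_0^\infty|m_\tau(\omega)|^2d\tau/\tau\le C\|\omega\|^2$. Plancherel's theorem gives the claim.
\end{proof}

\subsection{The estimator and the scheme}\label{sub:alg}
Set
\[
L_1\triangleq L+\|\hat P\|,\quad \kappa\triangleq\|\hat P^{-1}\|,\quad R_1\triangleq2D+2L_1(R+1+\kappa),\quad \tau_0\triangleq\min\{1,\tfrac1{2L_1}\}.
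\]
Let $\bB$ be the ball of radius $R_1+1$ about the origin, with volume $|\bB|$. Fix a smooth map $\Psi$ supported in $\bB$ with $\Psi(w)=w$ for $\|w\|\le R_1$.

Given $\|x\|\le R$ and $h\in(0,1]$, take a fresh scenario. Draw $w$, $j$ and $s$ independently and uniformly from $\bB$, $\{1,\dots,\ell\}$ and $[h^{-2n},2h^{-2n}]$, and let $\tau=\tau_0e^{-s}$. Define
\begin{align}\label{est}
Z\triangleq\sum_{i=1}^r\theta_{ji}^T\,\frac{J(w+\tau v_{ji})-J(w)}{\tau},\qquad
G^x(x,h)\triangleq-\ell|\bB|\,Z^{n-1}\,\nabla\Psi(w)M_jK_h(J(w)-x)-\hat Px .
\end{align}
This takes $\lfloor n/2\rfloor+1$ calls and does not use the optimal values. Define $G^y(y,h)$ in the same way. Finally, let $\nu_1(h)\triangleq1$, $\nu_2(h)\triangleq1+\log(1/h)$, and $\nu_n(h)\triangleq h^{2-n}$ for $n\geq3$.

\begin{lemma}\label{lem:est}
Let $G=G^x(x,h)$, where $\|x\|\le R$ and $h\in(0,1]$.\\
(i) Under Assumption~\ref{ass:cvx}, $\|G\|\le Ch^{1-n}$, and $f(v)\ge f(x)+\bE[G]^T(v-x)-Ch$ whenever $\|v\|\le R$.\\
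(ii) Under Assumption~\ref{ass:sc}, $\|\bE[G]-\nabla f(x)\|\le Ch$ and $\bE[\|G\|^2]\le C\nu_n(h)$.
\end{lemma}
\begin{proof} See Appendix. \end{proof}

Algorithm~\ref{alg} uses these estimators in projected stochastic approximation. Here $\Pi$ is the projection onto $\mathcal Z\triangleq\{z:Wz=b,\ \|z\|\le R\}$. The algorithm is a $(\lfloor d/2\rfloor+1)$-call scheme.

\begin{algorithm}[htbp]
\caption{{\bf FPS:} A fixed-penalty scheme}\label{alg}
\begin{enumerate}
\item[(0)] Choose $z_1\in\mathcal Z$, steplengths $\{\alpha_t\}$ and radii $\{h_t\}$. Let $\lambda_1:=0$ and $t:=1$.
\item[(1)] Draw a fresh scenario, form $G_t:=(G^x(x_t,h_t);G^y(y_t,h_t))$, and set
\[
z_{t+1}:=\Pi(z_t-\alpha_tG_t),\qquad
\lambda_{t+1}:=\tfrac{t-1}{t+1}\lambda_t+\tfrac{2}{t+1}(WW^T)^{-1}WG_t .
\]
\item[(2)] Increase $t$ by one and go to (1).
\end{enumerate}
\end{algorithm}

\section{Convergence and rate analysis}\label{sec:conv}
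Let $\bE_t$ denote expectation conditional on the history before iteration $t$, and let $u_t\triangleq(z_t;\lambda_t)$. We use the following case of the Robbins--Siegmund theorem~\cite{rs}. Suppose nonnegative adapted sequences satisfy $\bE_t[X_{t+1}]\le X_t-Y_t+\varepsilon_t$, where $\sum_t\varepsilon_t<\infty$. Then, almost surely, $X_t$ converges and $\sum_tY_t<\infty$.

\begin{theorem}[{\bf a.s.\ convergence}]\label{thm:as}
Suppose Assumption~\ref{ass:cvx} holds, $\alpha_t=1/t$ and $h_t=t^{-1/(2d)}$. Then $z_t$ converges almost surely to a solution of \eqref{SOpt}.
\end{theorem}
\begin{proof}
For any solution $z^*\in\mathcal Z$, Lemma~\ref{lem:est}(i) gives
\[
\bE_t[\|z_{t+1}-z^*\|^2]\le\|z_t-z^*\|^2-\tfrac2t\big(F(z_t)-F(z^*)\big)+C\big(t^{-1-1/(2d)}+t^{-1-1/d}\big).
\]
Hence, almost surely, $\liminf_tF(z_t)$ is the optimal value and $\|z_t-z^*\|$ converges for every $z^*$ in a countable dense set of solutions in $\mathcal Z$. By density, it converges for every solution in $\mathcal Z$. By compactness, a subsequence of $z_t$ tends to such a solution, so the whole sequence does.
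\end{proof}

For the rate statement, define
\[
\delta_N\triangleq\begin{cases}N^{-1},&d=1,\\ N^{-1}(1+\log N),&d=2,\\ N^{-2/d},&d\ge3.\end{cases}
\]

\begin{theorem}[{\bf Rate}]\label{thm:rate}
Suppose Assumption~\ref{ass:sc} holds, $\alpha_t=\frac{2}{\mu(t+1)}$ and $h_t=t^{-1/\max\{d,2\}}$. Then $u_t\to u^*$ almost surely, and $\bE[\|u_{N+1}-u^*\|^2]\le C\delta_N$ for all $N\geq1$.
\end{theorem}
\begin{proof}
Let $\beta_t=\bE_t[G_t]-\nabla F(z_t)$. Lemma~\ref{lem:est}(ii) gives
\begin{align}\label{moments}
\|\beta_t\|^2\le C\delta_t,\qquad\bE_t[\|G_t\|^2]\le Ct\delta_t .
\end{align}
Since $z_t$ is feasible, $\nabla F(z^*)^T(z_t-z^*)=0$. Thus $\nabla F(z_t)^T(z_t-z^*)\ge\mu\|z_t-z^*\|^2$. Using $2|\beta_t^T(z_t-z^*)|\le\mu\|z_t-z^*\|^2+\|\beta_t\|^2/\mu$, we obtain
\begin{align}\label{rec}
\bE_t[\|z_{t+1}-z^*\|^2]\le\tfrac{t-1}{t+1}\|z_t-z^*\|^2+\tfrac{C\delta_t}{t+1}.
\end{align}
Multiply by $t(t+1)$, take expectations and sum. As $t\delta_t$ is nondecreasing, this gives $\bE[\|z_{N+1}-z^*\|^2]\le C\delta_N$. As $\sum_t\delta_t/t<\infty$, the Robbins--Siegmund theorem applied to \eqref{rec} gives $z_t\to z^*$ almost surely.

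For the multiplier, write $e_t=G_t-\bE_t[G_t]$. Then
\[
\lambda_{N+1}-\lambda^*=(WW^T)^{-1}W\sum_{t=1}^N\frac{2t}{N(N+1)}\Big[\big(\nabla F(z_t)-\nabla F(z^*)+\beta_t\big)+e_t\Big].
\]
The weighted average of the terms in parentheses tends to zero almost surely. By Jensen's inequality, its mean square is at most $CN^{-2}\sum_{t\le N}t\delta_t\le C\delta_N$. The martingale part has mean square at most $CN^{-4}\sum_{t\le N}t^3\delta_t\le C\delta_N$. Finally, $\sum_te_t/t$ converges almost surely by \eqref{moments}, so Kronecker's lemma gives $N^{-2}\sum_{t\le N}te_t\to0$.
\end{proof}

This proof uses the estimator only through \eqref{moments}, so it covers two further forms of access. The second relies on the fact that the Jacobian determinant of a subproblem is a polynomial in the proximal weight. The same fact underlies Steiner formulas for convex functions~\cite{ch}.

\begin{proposition}\label{prop:var}
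Suppose Assumption~\ref{ass:sc} holds.\\
(i) There is a constant $C$ such that $\mathcal R_N(k)\le C/N$ whenever $k\ge C\log(N+1)$.\\
(ii) Fix distinct $s_0,\dots,s_d\ge0$, and allow a call to use any of the matrices $\hat P+s_iI$, or $\hat Q+s_iI$ for the second block. Then the conclusions of Theorem~\ref{thm:rate} are attained with one call per scenario and block. The constant also depends on the $s_i$.
\end{proposition}
\begin{proof}
Let $\phi(x)=\tilde f(x,\xi)+\frac12x^T\hat Px$.

(i) The conjugate $\phi^*$ is $L_1^{-1}$-strongly convex, and its gradient $J$ is $\mu^{-1}$-Lipschitz. The iteration $w_{i+1}=w_i-\mu(J(w_i)-x)$, $w_0=0$, is gradient descent on $\phi^*(w)-x^Tw$. Hence
\[
\|w_k-\hat Px-\nabla\tilde f(x,\xi)\|\le C(1-\mu/L_1)^k .
\]
For $k\ge C\log(N+1)$, the estimator $w_k-\hat Px$ satisfies \eqref{moments} for all $t\le N$, with $1/t$ in place of $\delta_t$.

(ii) By Lagrange interpolation, there are numbers $a_i,b_i$ such that $\sum_{i=0}^na_ip(s_i)$ and $\sum_{i=0}^nb_ip(s_i)$ are the coefficients of $s^n$ and $s^{n-1}$ in any polynomial $p$ of degree at most $n$. Thus
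\begin{align}\label{steiner}
\sum_ia_i\det(s_iI+H)=1,\qquad\sum_ib_i\det(s_iI+H)=\tr H .
\end{align}
Let $\bB'$ be the ball of radius $D+(L_1+\max_is_i)(R+1)$. Draw $i\in\{0,\dots,n\}$ and $w\in\bB'$ uniformly. Let $v$ be the minimizer returned for input $w$ and matrix $\hat P+s_iI$, so that $\nabla\phi(v)=w-s_iv$. Set
\[
G=(n+1)|\bB'|\big[a_i\,\eta_1(v-x)(w-s_iv)-b_i\,(K_h-K_1)(v-x)\big]-\hat Px .
\]
The bracket vanishes for $\|v-x\|\geq1$. The map $v\mapsto\nabla\phi(v)+s_iv$ is bi-Lipschitz and sends the unit ball about $x$ into $\bB'$. Its Jacobian determinant is $\det(s_iI+\nabla^2\phi(v))$ almost everywhere. A change of variables and \eqref{steiner} give
\[
\bE[G\mid\xi]+\hat Px=\int\eta_1(v-x)\nabla\phi(v)\,dv-\int(K_h-K_1)(v-x)\Delta\phi(v)\,dv .
\]
The radial field $(K_h-K_1)(\cdot-x)$ is the gradient of a compactly supported function $\psi$, with $\Delta\psi=(\eta_h-\eta_1)(\cdot-x)$. Three integrations by parts give $-\int\nabla\psi\,\Delta\phi=\int\Delta\psi\,\nabla\phi$. The right side above is therefore $\int\eta_h(v-x)\nabla\phi(v)\,dv$, so the bias is at most $Lh$. The point $v$ has bounded density and $\int_{\|v\|\le1}\|K_h(v)\|^2dv\le C\nu_n(h)$. Thus $G$ satisfies the bounds of Lemma~\ref{lem:est}(ii), and \eqref{moments} follows.
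\end{proof}

\section{Lower bounds}\label{sec:low}
By symmetry we may assume $d=n$. Let $\bar\mu\triangleq(\mu+L)/2$. In all instances of this section, $\tilde g(y,\xi)=\frac{\bar\mu}2\|y\|^2$, so $y$-calls carry no information. Let $u^0=(x^0;y^0;\lambda^0)$ be the KKT point for $f(x)=\frac{\bar\mu}{2}\|x\|^2$. It remains the KKT point whenever $\nabla f(x^0)=\bar\mu x^0$. In general, $\nabla f(x^*)=A^T\lambda^*$ and $\bar\mu x^0=A^T\lambda^0$ imply
\begin{align}\label{sep}
\|\nabla f(x^0)-\bar\mu x^0\|\le(L+\|A\|)\,\|u^*-u^0\| .
\end{align}

\subsection{No scheme converges when $k\le d/2$}
We use Cayley's identity and G\aa rding's symmetric version of it; see~\cite{css} for proofs and history. For a general $n\times n$ matrix $Y$, let $\partial_Y$ be the matrix of operators $\partial/\partial Y_{ij}$. For symmetric $Y$, let its entries be $\frac12(1+\delta_{ij})\,\partial/\partial Y_{ij}$. Where $\det Y>0$, the identities state that
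\[
\det(\partial_Y)(\det Y)^s=s(s+\gamma)\cdots(s+(n-1)\gamma)\,(\det Y)^{s-1},
\]
with $\gamma=1$ in the general case and $\gamma=\frac12$ in the symmetric case. Differentiating at $s=0$ gives
\begin{align}\label{cayley}
\det(\partial_Y)\log\det Y=\frac{\gamma^{n-1}(n-1)!}{\det Y}.
\end{align}

\begin{theorem}[{\bf Impossibility}]\label{thm:imp}
Let $k\le d/2$. There are two instances satisfying Assumption~\ref{ass:sc}, with different KKT points, on which every $k$-call scheme has the same output distribution after any number of scenarios. Hence no $k$-call scheme converges in probability to the KKT point on both, and $\inf_N\mathcal R_N(k)>0$.
\end{theorem}
\begin{proof}
We index the scenarios by a symmetric matrix of which each call reveals one matrix--vector product. We then apply a differential operator whose symbol vanishes at all observable frequencies, as is done to construct null functions in tomography.

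{\em Step 1: A family of scenarios.} Let $H_0=\bar\mu I+\hat P$. Fix a smooth compactly supported function $\chi$ that equals $1$ near the origin. Write $\hat w=(w;1)$, and for $S\in\mathcal S^{n+1}$ define
\[
U_S(w)\triangleq\tfrac12w^TH_0^{-1}w+\tfrac12\chi(w)\,\hat w^TS\hat w,\qquad\psi_S(x)\triangleq U_S^*(x)-\tfrac12x^TH_0x .
\]
Restrict $S$ to a small ball $\mathcal N$ about $0$. Then $U_S$ is smooth and strongly convex. The Hessians of $U_S$ and $U_S^*$ at corresponding points are inverse to each other, so $\|\nabla^2\psi_S\|\le(L-\mu)/2$ if $\mathcal N$ is small enough. If $H_0x$ lies outside the support of $\chi$, then $\nabla U_S(H_0x)=x$ and hence $\psi_S(x)=0$.

A call to $\frac{\bar\mu}2\|x\|^2+\psi_S(x)$ with input $w$ minimizes $U_S^*(x)-w^Tx$. It returns $\nabla U_S(w)$ and $-U_S(w)$. Both are determined by $w$ and $S\hat w$.

{\em Step 2: A derivative that does not vanish.} Write $S=\big(\begin{smallmatrix}X&v\\v^T&s\end{smallmatrix}\big)$ and $Y=H_0^{-1}+X$. For small $\mathcal N$, the minimizer of $U_S$ lies where $\chi=1$, so
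\[
\psi_S(0)=-\min_wU_S(w)=-\tfrac12\big(s-v^TY^{-1}v\big).
\]
Expanding the determinant of commuting operators along its last row and column gives
\[
\det(\partial_S)=\frac{\partial}{\partial s}\det(\partial_X)-\frac14\sum_{i,j}(\adj\partial_X)_{ij}\frac{\partial^2}{\partial v_i\partial v_j}.
\]
The first term annihilates $s-v^TY^{-1}v$. Since $(Y^{-1})_{ij}=(\partial_X)_{ij}\log\det Y$, identity \eqref{cayley} gives
\begin{align}\label{nonzero}
\det(\partial_S)\big(s-v^TY^{-1}v\big)=\frac12\sum_{i,j}(\adj\partial_X)_{ij}(Y^{-1})_{ij}=\frac n2\det(\partial_X)\log\det Y=\frac{n!}{2^n\det Y}>0 .
\end{align}

{\em Step 3: Two distributions.} Let $\pi$ be a smooth probability density compactly supported in $\mathcal N$, and let $\omega=\det(\partial_S)\pi$. Integration by parts and \eqref{nonzero} show that $\int\omega\,dS=0$ and $\int\psi_S(0)\omega(S)\,dS\neq0$. Normalize the positive and negative parts of $\omega$ to probability densities $\pi_+$ and $\pi_-$. Then $\pi_+-\pi_-$ is a nonzero multiple of $\omega$.

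The smooth function $\bE_+[\psi_S(x)]-\bE_-[\psi_S(x)]$ is nonzero at the origin and vanishes for large $x$. Hence there is a point $\bar x$ with
\begin{align}\label{differ}
a\triangleq\bE_+[\nabla\psi_S(\bar x)]\neq\bE_-[\nabla\psi_S(\bar x)].
\end{align}

{\em Step 4: Fixed inputs.} Let $\Omega$ and $\Theta$ be $(n+1)\times k$ matrices, and let $M$ be the symmetric part of $\Omega\Theta^T$. Its rank is at most $2k\le n$, so $\det M=0$. Therefore
\[
\int e^{i\tr(\Theta^TS\Omega)}\omega(S)\,dS=(-i)^{n+1}\det M\int e^{i\tr(SM)}\pi(S)\,dS=0 .
\]
As $\Theta$ is arbitrary, the image of the signed measure $\omega\,dS$ under $S\mapsto S\Omega$ is zero. Since $\omega$ is continuous with compact support, $\pi_+$ and $\pi_-$ have equal integrals over every fiber of this linear map.

{\em Step 5: Adaptive inputs.} Fix the internal randomness of the scheme, and let it observe $S\hat w$ at each call. Let $p_\pm=\pi_\pm^{\otimes N}$, and draw ${\bf S}=(S_1,\dots,S_N)$ from $\bar p=(p_++p_-)/2$. Each observation is a linear function of ${\bf S}$, chosen from the earlier observations. By Fubini's theorem and induction, the conditional law of ${\bf S}$ is the normalized restriction of $\bar p$ to the affine set $\mathcal A$ consistent with the observations. At termination, $\mathcal A$ is a product of $N$ fibers of the kind in Step 4, so $\int_{\mathcal A}p_+=\int_{\mathcal A}p_-$. For any event $\mathcal E$ determined by the observations,
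\[
\bP_+(\mathcal E)-\bP_-(\mathcal E)=\bE_{\bar p}\Big[{\bf 1}_{\mathcal E}\,\frac{p_+-p_-}{\bar p}({\bf S})\Big]=\bE_{\bar p}\Big[{\bf 1}_{\mathcal E}\,\frac{\int_{\mathcal A}(p_+-p_-)}{\int_{\mathcal A}\bar p}\Big]=0 .
\]

{\em Step 6: Separating the KKT points.} For $t>0$, let $x'=\bar x+(x-x^0)/t$ and define
\begin{align}\label{shift}
\tilde f(x,S)\triangleq\tfrac{\bar\mu}2\|x\|^2+t^2\big(\psi_S(x')-a^Tx'\big).
\end{align}
Its Hessian lies between $\mu I$ and $LI$. Its gradient at the origin is $\mathcal O(t)$ uniformly in $S$, so Assumption~\ref{ass:sc} holds for small $t$. Up to a constant independent of $S$, the objective of \eqref{sub} is $t^2(U_S^*(x')-w'^Tx')$, where $w'=a+(w-H_0(x^0-t\bar x))/t$. Each call to \eqref{shift} is thus equivalent to one call from Step 1, and Step 5 applies.

Under $\pi_+$ we have $\nabla f(x^0)=\bar\mu x^0$, so the KKT point is $u^0$. Under $\pi_-$ it is a different point $u^-$, by \eqref{differ} and \eqref{sep}. Since the output has the same law in both cases, its mean-squared error is at least $\|u^0-u^-\|^2/4$ in one of them.
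\end{proof}

\subsection{Rates under bounded penalties and batches}
We now allow more. Let $\bar\rho\geq1$. A {\em $(k,\bar\rho,T)$-scheme} draws disjoint batches of fresh scenarios, with adaptively chosen sizes of at most $T$. It makes at most $k$ calls of each kind to any one batch. A call solves \eqref{sub} for the average of the functions in the batch. Both $w$ and the penalty matrix may be chosen adaptively, subject to $0\preceq\hat P\preceq\bar\rho I$, and likewise for $\hat Q$. Every $k$-call scheme is a $(k,\bar\rho,1)$-scheme for a suitable $\bar\rho$.

\begin{lemma}\label{lem:hit}
Let $d\ge2$. There are constants $C_0\geq 2$ and $c_0>0$, depending only on $A,B,\mu,L,D$, with the following property. Suppose an integer $l\ge1$ satisfies
\begin{align}\label{cond}
\binom{l+k}{k-1}\,\frac NT\,\big(C_0\bar\rho\sqrt T\big)^{dk}\,2^{-dl}\le\frac12 .
\end{align}
Then every $(k,\bar\rho,T)$-scheme using at most $N$ scenarios has mean-squared error at least $c_04^{-l}$ on some instance satisfying Assumption~\ref{ass:sc}.
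\end{lemma}
\begin{proof} See Appendix. \end{proof}

\begin{theorem}[{\bf Lower bounds on the rate}]\label{thm:low}
Consider a $(k,\bar\rho,T)$-scheme using at most $N\ge\max\{2,T\}$ scenarios. Its worst-case mean-squared error under Assumption~\ref{ass:sc} is at least $c/N$. If $d\ge3$, the following also hold.\\
(i) The error is at least $c\,N^{-2/d}(\log N)^{-2(k-1)/d}$, where $c$ also depends on $k,\bar\rho,T$.\\
(ii) There are $c_1,N_0>0$, which also depend on $\bar\rho,T$, such that the error is at least $cN^{-4/5}$ whenever $N\ge N_0$ and $k\le c_1\log N$.\\
(iii) If $k=1$, the error is at least $\dfrac{c}{N\bar\rho^2}\Big(\dfrac NT\Big)^{1-2/d}$, with $c$ independent of $\bar\rho$ and $T$.
\end{theorem}
\begin{proof}
For the first claim, let $\tilde f(x,\xi)=\frac{\bar\mu}2\|x\|^2+D\xi x_1$, where $\xi\in\{-1,1\}$ has mean $0$ or $1/(2\sqrt N)$. The two laws of $N$ scenarios have Kullback--Leibler divergence at most $1/4$. The KKT points are at least $c/\sqrt N$ apart by \eqref{sep}. Le Cam's two-point argument gives the bound $c/N$.

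(i) Take $l=\lceil d^{-1}\log_2(C_1N(\log N)^{k-1})\rceil$. The binomial coefficient is at most $(l+2)^{k-1}$. The left side of \eqref{cond} is then at most $C(\log C_1)^{k-1}/C_1$, which is below $1/2$ for large $C_1$.

(ii) Take $l=\lceil\frac25\log_2N\rceil$, so that $N2^{-dl}\le N^{-1/5}$. The binomial coefficient is the coefficient of $q^{l+1}$ in $(1-q)^{-k}$. It is therefore at most $(1-q)^{-k}q^{-l-1}$ for $q\in(0,1)$. With $q=2^{-1/4}$, the left side of \eqref{cond} is at most $C^kN^{-1/10}$, where $C$ also depends on $\bar\rho,T$. This is below $1/2$ when $c_1$ is small and $N_0$ is large.

(iii) Take the least $l$ with $2^l\ge(2N/T)^{1/d}C_0\bar\rho\sqrt T$.
\end{proof}

Theorems~\ref{thm:rate}, \ref{thm:imp} and~\ref{thm:low}, with Proposition~\ref{prop:var}(i), give the main result.

\begin{corollary}
Consider the instances satisfying Assumption~\ref{ass:sc}.\\
(i) A $k$-call scheme that converges to the KKT point of every instance exists if and only if $k>d/2$. Convergence may be understood in probability, in mean square or almost surely.\\
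(ii) For every fixed $k>d/2$, $\mathcal R_N(k)$ is of order $N^{-\min\{1,2/d\}}$, up to logarithmic factors.\\
(iii) If $d\ge3$, then $\mathcal R_N(k_N)=\mathcal O(1/N)$ requires $k_N\ge c\log N$ for large $N$, and it holds when $k_N\ge C\log N$.
\end{corollary}

\begin{remark}
For the constraint $x=y$, all instances in this section satisfy $\lambda^*=-\bar\mu y^*$. The lower bounds then hold for the primal error alone.
\end{remark}

\subsection{Monotone maps}
Replace the scenario gradients in Assumption~\ref{ass:sc} by $\mu$-strongly monotone, $L$-Lipschitz maps with norm at most $D$ at the origin. Their means replace $\nabla f$ and $\nabla g$ in the KKT conditions. A call to a map $\tilde\Gamma(\cdot,\xi)$ returns the solution $J(w)$ of $\tilde\Gamma(x,\xi)+\hat Px=w$.

\begin{theorem}\label{thm:mono}
In this setting, a $k$-call scheme that converges to the KKT point of every instance exists if and only if $k\ge d$.
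\end{theorem}
\begin{proof}
{\em Sufficiency.} Row $j$ of $\adj H$ depends only on the columns of $H$ other than the $j$th. In \eqref{est}, draw $j$ uniformly from $\{1,\dots,n\}$ and replace $\ell Z^{n-1}M_j$ by $n\,e_je_j^T\adj\hat H$. Here $e_i$ are the coordinate vectors, and column $i\neq j$ of $\hat H$ is $(J(w+\tau e_i)-J(w))/\tau$. This takes $n$ calls. Apart from Lemma~\ref{lem:adj}, the proof of Lemma~\ref{lem:est}(ii) needs only that $J$ is monotone and bi-Lipschitz, with $J(0)$ bounded. The proof of Theorem~\ref{thm:rate} uses only strong monotonicity and Lipschitz continuity. Both therefore apply.

{\em Necessity.} Let $k<n$. For $S$ in a small ball of $\bR^{n\times n}$, put $Y=H_0^{-1}+S$ and $\Delta_S=Y^{-1}-H_0$. A call to the map $\bar\mu I+\Delta_S$ returns $Yw$. Define $\omega=\det(\partial_S)\pi$ and $\pi_\pm$ as before, now with the nonsymmetric operator. Steps 4 and 5 of Theorem~\ref{thm:imp} apply, since the observable frequencies have rank at most $k<n$.

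Differentiating \eqref{cayley} gives $\det(\partial_S)Y^{-1}=-(n-1)!\,Y^{-1}/\det Y$, whose trace is negative for small $S$. Hence $a\triangleq\bE_+[\Delta_S\bar x]\neq\bE_-[\Delta_S\bar x]$ for some unit vector $\bar x$. As in Step 6, the maps $x\mapsto\bar\mu x+\Delta_S(\bar x+x-x^0)-a$ give indistinguishable instances with different KKT points. They satisfy the required bounds when the ball is small.
\end{proof}

\section{Concluding Remarks}\label{sec:end}
We have determined when fixed-penalty scenario subproblems suffice to solve a smooth, strongly convex stochastic program. The number solved per scenario must exceed half the block dimension. From dimension three onward, every fixed number above this threshold gives the sample complexity $\epsilon^{-d/2}$, up to logarithms. Among the schemes considered, the canonical complexity then requires growth in the penalty, the batch size or the number of subproblems per scenario.

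Two limitations should be noted. First, $k$ is a hard cap. If only the expected number of calls is bounded, randomized truncation~\cite{rg} can be applied to the iteration in Proposition~\ref{prop:var}(i), and our lower bounds do not apply. Second, Algorithm~\ref{alg} is meant to establish what is possible. It uses extremely small difference steps and exact subproblem solutions, and we have not tested it numerically. We leave open the effect of finite precision, the logarithmic gaps, and the least number of penalty values that makes one call sufficient.

\section{Appendix}
\noindent{\bf Proof of Lemma~\ref{lem:est}}
\begin{proof}
Fix the scenario $\xi$. All constants below are uniform in $\xi$.

{\em Smoothing.} The map $J$ is the gradient of a convex function. It is $\kappa$-Lipschitz, and $\|J(0)\|\le\kappa D$. Since $w-\hat PJ(w)\in\partial\tilde f(J(w),\xi)$, we also have $\|w\|\le D+L_1\|J(w)\|$.

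For $\tau\le\tau_0$, define $\Phi_\tau(w)=(J*\vartheta_\tau)(w)+\tau w$. This map is smooth and strongly monotone. It is therefore a diffeomorphism with positive Jacobian determinant. Its Jacobian is symmetric and bounded, and
\[
\|\Phi_\tau(w)-J(w)\|\le\tau(\kappa+\|w\|).
\]
If $\|\Phi_\tau(w)-x\|\le h$, then $\|w\|\le D+L_1(R+1+\kappa)+\frac12\|w\|$, so $\|w\|\le R_1$. Thus Lemma~\ref{lem:inv} applies to $\Phi_\tau$ and $\Psi$. The sampled $\tau$ satisfies $\tau\le\exp(-h^{-2n})\le h^{2n}$, so such points $w$ satisfy
\begin{align}\label{near}
\|w\|\le R_1,\qquad\|J(w)-x\|\le Ch .
\end{align}

{\em An ideal estimator.} Define $G^\circ$ as in \eqref{est}, with $\Phi_\tau(w)$ in place of $J(w)$ in the kernel and with
\[
Z^\circ=\sum_{i=1}^r\theta_{ji}^T\nabla\Phi_\tau(w)v_{ji}
\]
in place of $Z$. Average over $j$ by Lemma~\ref{lem:adj}, and then over $w$ by Lemma~\ref{lem:inv}. This gives
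\[
\bE[G^\circ\mid\xi,\tau]=\int\eta_h(v-x)\,\Phi_\tau^{-1}(v)\,dv-\hat Px .
\]
Hence $\bE[G^\circ\mid\xi]$ is an average of vectors $w-\hat Px$ with $w$ satisfying \eqref{near}.

{\em Comparison with $G$.} Multiply $J$ by a fixed smooth cutoff that equals $1$ within distance $2$ of $\bB$, and apply Lemma~\ref{lem:scale} to the product. The law of $\tau$ is $h^{2n}d\tau/\tau$ on its range. Together with $\tau\le h^{2n}$, this gives $\bE[|Z-Z^\circ|^2\mid\xi]\le Ch^{2n}$. Both $Z$ and $Z^\circ$ are bounded by $C$. The size and Lipschitz bounds for $K_h$ now give
\begin{align}\label{close}
\bE[\|G-G^\circ\|\mid\xi]\le Ch^{1-n}h^n+Ch^{-n}h^{2n}\le Ch .
\end{align}

(i) The bound on $\|G\|$ follows from the bound on $K_h$. Let $w$ satisfy \eqref{near}. Then $w-\hat PJ(w)$ is a bounded subgradient at $J(w)$, and $\tilde f(\cdot,\xi)$ is uniformly Lipschitz on bounded sets. Hence, for $\|v\|\le R$,
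\[
\tilde f(v,\xi)\ge\tilde f(x,\xi)+(w-\hat Px)^T(v-x)-Ch .
\]
Average over such $w$, apply \eqref{close}, and take the expectation over $\xi$.

(ii) Now $J^{-1}=\nabla\tilde f(\cdot,\xi)+\hat P$ is $L_1$-Lipschitz. Thus \eqref{near} implies $\|w-\hat Px-\nabla\tilde f(x,\xi)\|\le Ch$, and \eqref{close} gives the bound on the bias. For $w$ uniform on $\bB$, the point $J(w)$ lies in a bounded set and has density at most $L_1^n/|\bB|$. Consequently,
\[
\bE[\|G\|^2\mid\xi]\le C+C\int_{\|v\|\le C}\|K_h(v)\|^2dv\le C+Ch^{2-n}+C\int_h^Ct^{1-n}dt\le C\nu_n(h).\qedhere
\]
\end{proof}

\noindent{\bf Proof of Lemma~\ref{lem:hit}}
\begin{proof}
We construct two instances that differ only in a small ball. Independent random slopes at each larger scale make it unlikely that any call returns a point of this ball.

{\em The instances.} Let $t_j=2^{-j}$. Fix a smooth function $\chi$ supported in the open unit ball and equal to $1$ on the ball of radius $1/2$. Define
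\begin{align}\label{nested}
\tilde f(x,\xi)\triangleq\tfrac{\bar\mu}2\|x\|^2+\varepsilon\sum_{j=0}^lt_j\,\chi\Big(\frac{x-x^0}{t_j}\Big)\,\zeta_j^T(x-x^0).
\end{align}
The scenario $\xi=(\zeta_0,\dots,\zeta_{l-1})$ consists of independent vectors uniform on $[-1,1]^n$. The last vector $\zeta_l$ is deterministic. It is zero in instance $0$ and a unit vector in instance $1$.

Term $j$ vanishes for $\|x-x^0\|\ge t_j$ and is affine for $\|x-x^0\|\le t_{j+1}$. Its gradient is bounded by $C\varepsilon t_j$ and its Hessian by $C\varepsilon$. The Hessians of different terms have disjoint supports. Hence Assumption~\ref{ass:sc} holds for a small $\varepsilon>0$ independent of $l$, and it continues to hold if some terms are removed. The KKT point of instance $0$ is $u^0$. By \eqref{sep}, that of instance $1$ satisfies $\|u^1-u^0\|\ge\varepsilon t_l/(L+\|A\|)$.

Run the scheme on both instances with the same scenarios and internal randomness. Call it a {\em hit} if a call in instance $0$ returns a point with $\|x-x^0\|<t_l$. Outside this ball, the two instances have the same values and gradients. If there is no hit, the two runs therefore receive the same answers and give the same output. The larger of the two mean-squared errors is then at least $\frac14\bP(\mbox{no hit})\|u^1-u^0\|^2$. It remains to bound the probability of a hit by the left side of \eqref{cond}.

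{\em Batches.} Consider instance $0$ and a batch of size $T'$. Its average has the form \eqref{nested}, with independent averaged vectors $\bar\zeta_0,\dots,\bar\zeta_{l-1}$. A one-dimensional log-concave density is bounded by the reciprocal of its standard deviation. Hence each $\bar\zeta_j$ has density at most $(3T')^{n/2}$.

Define the {\em depth} of a point $x$ as the number of $j\in\{0,\dots,l\}$ with $\|x-x^0\|<t_j$. The depth of a batch is the largest depth among the points returned for it so far, and is initially zero. A hit means that some batch reaches depth $l+1$.

For $a\le l$, a call returns a point of depth at most $a$ if and only if the subproblem containing only the terms $j<a$ does so. In that case their answers coincide. This event and the answer on it are thus determined by $\bar\zeta_0,\dots,\bar\zeta_{a-1}$. Enlarge the history by revealing, for each batch, all $\bar\zeta_j$ with $j$ below its depth. By the preceding observation, the new depth is a stopping time for the sequence $(\bar\zeta_j)$. Given the enlarged history, the unrevealed vectors therefore remain independent, with their original laws.

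{\em One call.} Suppose the batch has depth $a$, and a call with $(w,\hat P)$ increases it by at least $q\ge2$. Put $j=a+q-1$, so that $a<j\le l$. The returned point satisfies $\|x-x^0\|<t_j$. The terms with index below $j$ are affine there, and the gradients of the others sum to at most $Ct_j$ in norm. The optimality condition gives
\[
\Big\|w-(\bar\mu I+\hat P)x^0-\varepsilon\sum_{i<j}t_i\bar\zeta_i\Big\|\le C\bar\rho\,t_j .
\]
Given the history and the other vectors, this confines the unrevealed vector $\bar\zeta_a$ to a ball of radius $C\bar\rho\,2^{-q}$. Therefore
\begin{align}\label{jump}
\bP(\mbox{the depth increases by at least }q\mid\mbox{history})\le\big(C_0\bar\rho\sqrt{T'}\big)^n2^{-nq}.
\end{align}
For $C_0\ge2$, this also holds when $q\in\{0,1\}$.

{\em All calls.} A hit in this batch requires its $k$ depth increments to sum to $l+1$, where unused calls have increment zero. There are $\binom{l+k}{k-1}$ such sequences of increments. Condition on the history at the time the batch is drawn, and apply \eqref{jump} successively. The conditional probability of a hit in this batch is at most
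\[
\binom{l+k}{k-1}\big(C_0\bar\rho\sqrt{T'}\big)^{nk}2^{-nl}.
\]
Since $nk/2\ge1$, we have $(T')^{nk/2}\le T'\,T^{nk/2-1}$. The batch sizes sum to at most $N$. Summing over the batches and taking expectations gives the left side of \eqref{cond}, as $n=d$.
\end{proof}

\end{document}
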